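\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{obs}{Observation}
\newtheorem{thm}{Theorem}

\DeclareMathOperator*{\supp}{supp}

\begin{document}

\title{Box Deconvolution by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: Felzenszwalb proved that $\ell_1$ minimization undoes
convolution with a box of width $k$ for every signal of length $n$
with fewer than $\lfloor n/k \rfloor$ nonzero entries.  We give a
simpler proof, in which one exchange and a count take the place of the
nullspace property.  The same count gives the exact sparsity threshold
for ``valid'' convolution, whether or not $k$ divides $n$.

\medskip

A large sensor pixel adds up the light from several small image
pixels.  A camera that shifts its sensor by one small pixel at a time
therefore records moving sums of the image, and super-resolution
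amounts to inverting these sums.  We consider the one-dimensional
problem studied in \cite{Box}.

Fix integers $1 \le k \le n$.  For $x \in \mathbb{R}^n$ write
$\supp(x) = \{j : x_j \neq 0\}$ and $\|x\|_1 = \sum_j |x_j|$.

A \emph{window} is a set of $k$ consecutive indices in $\{1,\ldots,n\}$.

A \emph{comb} is the set of all indices in $\{1,\ldots,n\}$ with a
given remainder modulo $k$.  Each of the $k$ combs has at least
$\lfloor n/k \rfloor$ elements and meets every window exactly once.

The valid convolution of $x$ with a box is the vector $Ax$ of window sums,
$$(Ax)_i = x_i + \cdots + x_{i+k-1}, \qquad 1 \le i \le n-k+1.$$
The circular convolution $Bx$ is given by the same formula for
$1 \le i \le n$, with indices taken modulo $n$.

Our plan is to improve any wrong reconstruction by moving two of its
combs toward the true signal.  If the true signal is sparse, most of
the entries that move are moving toward zero.

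\begin{thm}[Felzenszwalb \cite{Box}]
  \label{thm:main}
  Suppose $|\supp(x)| < \lfloor n/k \rfloor$.  Then $x$ is the only
  minimizer of $\|w\|_1$ subject to $Aw=Ax$.  The same holds for $B$.
\end{thm}

\begin{proof}
  Since $Bw=Bx$ implies $Aw=Ax$, it is enough to treat $A$.  The
  solutions form a nonempty closed set, so a minimizer exists.
  Suppose some minimizer $w$ differs from $x$.

  All window sums of $z=w-x$ vanish.  Subtracting adjacent sums gives
  $z_{j+k}=z_j$, so $z$ is constant on each comb.  These $k$ constants
  add up to zero and are not all zero.  Hence for some $\epsilon>0$ we
  have $z \ge \epsilon$ on a comb $P$ and $z \le -\epsilon$ on another
  comb $N$.

  Lower $w$ by $\epsilon$ on $P$ and raise it by $\epsilon$ on $N$.
  Every window meets each comb once, so the result is still a
  solution.  For $j \in P \cup N$ the entry $w_j$ moves by $\epsilon$
  toward $x_j$ without passing it.  Thus $|w_j|$ falls by $\epsilon$
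  if $x_j=0$, and rises by at most $\epsilon$ otherwise.  Since
  \begin{equation}
    \label{eq:count}
    |P \cup N| \ge 2\lfloor n/k \rfloor > 2\,|\supp(x)|,
  \end{equation}
  more than half of these indices have $x_j=0$.  So $\|w\|_1$ falls, a
  contradiction.
\end{proof}

The proof can also be run as a procedure, with no need to know that a
minimizer exists.  Start from any solution $w \neq x$ and use the
largest $\epsilon$ allowed by $P$ and $N$.  Each exchange lowers the
norm and makes $w$ agree with $x$ on at least one more comb, so we end
at $x$.  For example, with $n=6$, $k=3$ and window sums $(0,5,5,5)$,
$$(-3,1,2,2,1,2) \;\longrightarrow\; (-1,1,0,4,1,0)
  \;\longrightarrow\; (0,0,0,5,0,0).$$
In each step three entries move toward zero and one moves away.

Sparsity enters only through the count (\ref{eq:count}), and counting
more carefully gives the exact threshold for $A$.

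\begin{obs}
  \label{obs:sharp}
  Theorem~\ref{thm:main} remains true if we only assume
  $|\supp(x)| < q$, where $q = \lfloor (n+1)/k \rfloor$.
\end{obs}

Indeed, two residue classes have at least $2q$ elements in
$\{1,\ldots,n+1\}$, so we can replace (\ref{eq:count}) by
$|P \cup N| \ge 2q-1 > 2\,|\supp(x)|$.  This allows one more nonzero
entry when $k>1$ divides $n+1$.

\begin{thm}
  \label{thm:tight}
  For $1 < k \le n$ there are signals $x \neq w$ with $|\supp(x)| = q$,
  $Aw=Ax$ and $\|w\|_1 \le \|x\|_1$.  If $k$ divides $n$ they also
  satisfy $Bw=Bx$.
\end{thm}

\begin{proof}
  Take $x$ and $w$ to be the indicator vectors of the combs with
  remainders $k-1$ and $0$.  These combs have $q$ and
  $\lfloor n/k \rfloor \le q$ elements respectively.  Every window sum
  of either signal is $1$.  If $k$ divides $n$, so is every sum that
  wraps around.
\end{proof}

\begin{obs}
  Both of these signals have at most $q$ nonzero entries.  So no
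  method, convex or not, recovers all signals with at most $q$ nonzero
  entries from their window sums.
\end{obs}

Related work: Theorem~\ref{thm:main} is the main result of \cite{Box},
which contains the only earlier proof we know.  (The theorem is quoted
in \cite{Motion}, and the accompanying description of $\ker(A)$ is used
in \cite{Multiscale}.)  That proof has three stages.  It first
characterizes $\ker(A)$.  It then establishes the nullspace property,
by finding the largest entry of a kernel vector, identifying the worst
possible support, and estimating the $\ell_1$ mass on and off that
support.  Finally it derives recovery from the nullspace property.  We
take the periodicity of $z$ from the first stage and need neither of
the other two.  Because all the entries in an exchange move by the same
amount, it is enough to count them.  The two-comb example in
Theorem~\ref{thm:tight} and the observation after it are adapted from
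\cite{Box}, where they appear for $k$ dividing $n$.  As noted there,
for circular convolution with $k$ dividing $n$ the results of Donoho
and Stark \cite{DS} give recovery when $|\supp(x)| < n/(2(k-1))$.

Exchanges of this kind are a classical tool.  Ours is an analogue of
cycle canceling for minimum cost flows \cite{Klein}, and the pair
$P,N$ defines a kernel vector of minimal support whose signs conform
to those of $z$, in the sense of Rockafellar \cite{Rockafellar}.  In
sparse recovery, Zhao et al.\ \cite{Zhao} found a similar majority
condition for the incidence matrix of a graph, namely that the support
should contain less than half of every cycle.  They derive it from the
nullspace property by studying extreme points, and Kaba et al.\
\cite{Kaba} treat general matrices using vectors of minimal support.
The proofs above do not depend on any of these results.

\begin{thebibliography}{9}
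\bibitem{Kaba}
M.~D. Kaba, M.~Zhao, R.~Vidal, D.~P. Robinson, and E.~Mallada.
\newblock What is the largest sparsity pattern that can be recovered by
1-norm minimization?
\newblock arXiv:1910.05652, 2019.
\end{thebibliography}

\end{document}
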